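\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Bandwidth Threshold for Stabilizing\\ Unknown Time-Varying Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback can stabilize an unknown discrete-time linear system whose parameters drift slowly, but not one whose parameters are large and arbitrary. We locate the boundary between these cases in terms of bandwidth. Let $\beta$ be the sum, over the columns of the system matrix, of the fraction of frequencies at which that column may vary. For fully actuated systems with $\beta<1$, a least-squares controller is stabilizing under adversarial disturbances, for every amplitude $M$ of the variation and with no bound on its speed. The optimal transient for $0<\beta<1$ is $\exp(\Theta(\log^2M))$. For $\beta>1$, every controller can be forced to let the state grow like $(cM)^t$. We also stabilize all uniformly $k$-step controllable systems when $k\beta<1$, which is sharp for every $k$, and autoregressive systems of any order when $\beta<1$.

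The controller rests on an idea that Marsden and Hazan used for prediction: a spectral gap yields a compressed and exponentially accurate model, and a second-order learner pays only logarithmically for its poor conditioning. The impossibility result follows from the multilinearity of a determinant.
\end{abstract}

\section{Introduction}

A long-standing question in adaptive control is how much unknown time variation feedback can tolerate \cite{tsakalis,xueguo,guo20}. In discrete time the two extremes are understood. The system $x_{t+1}=a_tx_t+u_t+w_t$ with $|a_t|\le M$ can be stabilized for every $M$ if $a_t$ is constant, and only for $M<1$ if $a_t$ is arbitrary; see \cite{ho26}. Between them, the general guarantees for large uncertainty require the unknown parameters to move slowly or rarely \cite{kreisselmeier,middleton,shahab,yu}. For example, the state bound of Yu, Gupta and Wierman \cite{yu} is exponential in the total variation of the parameters, and gives stability when the variation per step is small on average.

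Communication theory measures time variation differently. Kailath \cite{kailath} and Bello \cite{bello} argued that a time-varying channel can be identified when the bandwidths of its coefficients add up to less than one, and not when they add up to more. This is now a theorem \cite{kozek,pw06}. It concerns an open-loop experiment with a freely chosen probe, whose entire output is available for reconstruction. A controller has to predict from past data, and its probe is the state, which the unknown dynamics themselves produce.

We show that the same number is nevertheless the threshold for adaptive stabilization. We know of no earlier stabilizability criterion in terms of bandwidth. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.34\linewidth}|p{0.25\linewidth}|p{0.29\linewidth}|}
\hline
\textbf{Parameter variation}&\textbf{Stabilizable amplitudes}&\textbf{Methods}\\\hline
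None&all&\cite{chenhazan,ho21,ho26}\\\hline
Slow on average&all&\cite{kreisselmeier,middleton,shahab,yu}\\\hline
Known fast part, unknown slow part&all&\cite{tsakalis}\\\hline
Arbitrary (scalar system)&$M<1$&folklore, see \cite{ho26}\\\hline
Any speed, total bandwidth $\beta<1$&all&\textbf{Ours} (Corollary~\ref{cor:main})\\\hline
Any speed, total bandwidth $\beta>1$&only $M=O(1)$&\textbf{Ours} (Corollary~\ref{cor:main})\\\hline
\end{tabular}
\caption{\label{tab}Stabilization of unknown linear systems. The last two rows are stated for fully actuated systems.}
\end{table}

Consider a system with observed state $x_t\in\R^d$, input $u_t\in\R^{p-d}$ and bounded adversarial disturbance $w_t$:
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t\ B_t],\quad z_t=(x_t,u_t).
\end{equation}
The controller knows that the unknown part of column $j$ of $\Theta_t$ contains only frequencies from a set $\Omega_j\subseteq\T=\R/\Z$. The \emph{total bandwidth} is
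\[
\beta=\sum_{j=1}^p|\Omega_j| .
\]
This does not limit the speed of variation. A scalar pole with frequencies in $[-0.49,0.49]$ and amplitude $10^6$ has $\beta<1$, and it may change by about $10^6$ at a typical step.

\subsection{Our Results}

\paragraph{The Threshold for Fully Actuated Systems:}
Let $B_t=I$, as in the lower bound for black-box control of \cite{chenhazan}, and let $\norm{A_t}\le M$. If $\beta<1$, Algorithm~\ref{alg} stabilizes the system for every $M$. If $\beta>1$, every causal controller, randomized or not, can be forced to have $\liminf\norm{x_t}^{1/t}\ge cM$. Up to the constant $c$, this is the rate guaranteed by applying no control at all. Both statements hold for all finite unions of arcs $\Omega_j$ (Corollary~\ref{cor:main}).

\paragraph{Extension to Underactuated Systems:}
Suppose that both $A_t$ and $B_t$ are unknown and that the state can be steered to zero in $k$ steps. Then $k\beta<1$ suffices (Corollary~\ref{cor:band}), even if the bands are not known (Corollary~\ref{cor:blind}). For autoregressive systems of any order, a probing controller works under the Kailath--Bello condition $\beta<1$ itself (Theorem~\ref{thm:ar}).

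\subsection{Tightness and the Role of the Control Horizon}

The factor $k$ cannot be removed for general systems. For every $k\ge2$ and every $\beta\in(1/k,1]$, Proposition~\ref{prop:k} gives a $k$-step controllable class that no deterministic controller stabilizes. Our transient bound $\exp(O(\log^2M))$ is also tight up to the constant in the exponent, as soon as one band has positive length (Proposition~\ref{prop:transient}). For a constant scalar pole, by comparison, the optimal peak from rest is $1+M$ \cite{ho26}.

\subsection{Related Work}

The classical theory of time-varying adaptive control treats variation as a small perturbation of a constant plant, or of a known structure \cite{kreisselmeier,middleton,tsakalis,shahab}. Recent online and data-driven methods also work from bounds on the variation \cite{yu,xba}. Choosing a model that explains the data and acting on it is a standard design, analyzed for constant parameters in \cite{ho21}. Expanding varying parameters in basis functions is standard in identification \cite{niedzwiecki}.

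Exact limits of feedback are the subject of a program of Guo and collaborators \cite{guo20}. Its results cover the growth of nonlinearities \cite{guo97,xg99}, Lipschitz uncertainty \cite{xg00}, and parameters that follow a finite Markov chain \cite{xueguo}. Our lower bound follows their strategy of randomizing the plant and tracking conditional uncertainty through a determinant \cite{guo97,xg99}. The bandlimited prior and the use of multilinearity are what we add.

\paragraph{Second-Order Online Learning.}
Marsden and Hazan \cite{mh} predict linear dynamical systems whose spectrum omits a wedge. They use Faber polynomials only to certify that a short, exponentially accurate model exists. The Vovk--Azoury--Warmuth forecaster \cite{vovk,aw} then competes with this model at a cost logarithmic in its huge coefficients. We take this two-step plan from their paper, which considers neither control nor time-varying parameters. The log-determinant inequality behind the second step is classical \cite{laiwei,vovk,aw}.

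\paragraph{Identification of Time-Varying Channels.}
The Kailath--Bello criterion was proved in \cite{kozek,pw06} and extended to multiple inputs in \cite{pfander}; see also \cite{pw15}. Theorem~\ref{thm:ar} uses the periodic probes of that literature, for which we prove a one-sided version that tolerates errors in the probe. Lemma~\ref{lem:dim} is a form of the time--bandwidth theorem \cite{slepian}, and Lemma~\ref{lem:interp} is dual to multicoset sampling \cite{feng}. We include short proofs of both.

\section{Theoretical Results Overview}

We first fix the setting. The two subsections after that are informal, and the proofs do not depend on them.

\subsection{Overview of the Setting}

Write $\ee(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$. Norms are Euclidean or operator norms unless marked otherwise. The \emph{spectrum} of a bounded sequence $a:\Z\to\R$ is the support of the distribution $\sum_ta_t\ee(-t\xi)$ on $\T$. Having spectrum in a given closed set is preserved by translations and by bounded pointwise limits. The spectrum of a product lies in the sum of the spectra. A \emph{band} is a finite union of closed arcs, possibly empty, that is symmetric under $\xi\mapsto-\xi$.

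Let $M,L\ge1$. A nonempty class $\cC$ of sequences $\Theta=(\Theta_t)_{t\in\Z}$ is \emph{$(M,L,k)$-regular} if every member satisfies the following:
\begin{enumerate}
\item $\norm{\Theta_t}\le M$ for all $t$.
\item For all $t$ and $x$, some inputs of norm at most $L\norm x$ steer the noiseless system from $x_t=x$ to $x_{t+k}=0$.
\end{enumerate}
The class \emph{has bands} $\Omega_1,\dots,\Omega_p$ if, for all $\Theta,\Theta'\in\cC$, each entry in column $j$ of $\Theta-\Theta'$ has spectrum in $\Omega_j$. Thus a known nominal system may vary in any way. These properties pass to the pointwise closure, so we assume that $\cC$ is closed, and hence compact.

A controller \emph{stabilizes $\cC$ with gain $\Gamma$} if, for every $\Theta\in\cC$, every $x_0$ and every disturbance,
\begin{equation}\label{eq:gain}
\norm{z_t}\le\Gamma\Big(2^{-t}\norm{x_0}+\sup_s\norm{w_s}\Big)\qquad\text{for all }t\ge0 .
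\end{equation}
The \emph{fully actuated class} $\cF_M$ consists of all systems with $B_t=I$ and $\norm{A_t}\le M$ such that the entries in column $j$ of $A$ have spectrum in $\Omega_j$. It is $(M+1,M,1)$-regular, and its input columns have empty bands.

\subsection{Contribution One: Stabilization by a Second Order Method}

Take $d=1$ and $B_t=1$. Each step reveals $a_t$ up to the error $w_t/x_t$. If the spectrum of $a$ has a gap, a monic polynomial that is small on the spectrum extrapolates $a$, as in \cite{mh}. Its exponentially large coefficients would normally make it useless on noisy data. Here the error $w_t/x_t$ is tiny exactly when the state is large, which is when a good prediction is needed.

For $d>1$ we only see $\Theta_tz_t$, in directions that we do not fully control, so we count dimensions instead. On a window of length $N$, each row of $\Theta$ is described by about $\beta N$ numbers, to accuracy $\eps=e^{-\kappa N}$. A second-order learner pays a factor $1/\eps$ at most once per number. The product of its $N$ relative errors is therefore about $\eps^{(1-\beta)N}$, whatever the directions are. For $\beta<1$ this is $e^{-\Omega(N^2)}$, which beats the growth $M^{O(N)}$ once $N$ is a large multiple of $\log M$.

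\subsection{Contribution Two: Impossibility via a Multilinear Determinant}

For $\beta>1$ the system cannot be identified. This alone proves nothing, since the controller may try to keep the state in directions that it has already learned. Under a suitable random plant, however, the product of the uncertainties of $x_1,\dots,x_{n+1}$ is at least about $M^n$ times a determinant that is linear in each of $x_1,\dots,x_n$. Inputs only translate these vectors. Hence the determinant is in turn at least about the product of the uncertainties of $x_1,\dots,x_n$. The two products cancel, except for the uncertainty of $x_{n+1}$.

\section{Main Theorems and Proofs}

Algorithm~\ref{alg} works in epochs of length $N$, each divided into blocks of length $k$. It uses no probing and no bound on the disturbance.

\begin{algorithm}[ht]
\caption{Restarted least-squares deadbeat control}\label{alg}
\begin{algorithmic}[1]
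\State \textbf{Input:} an $(M,L,k)$-regular class $\cC$ and an epoch length $N$ divisible by $k$
\For{$t=0,k,2k,\dots$}
\State Let $\tau=N\lfloor t/N\rfloor$ be the start of the current epoch
\State Choose $\hat\Theta\in\cC$ minimizing $\sum_{s=\tau}^{t-1}\norm{x_{s+1}-\hat\Theta_sz_s}^2/\nu_s^2$, omitting terms with $\nu_s=0$
\State Apply inputs $u_t,\dots,u_{t+k-1}$ of norm at most $L\norm{x_t}$ that steer $x_t$ to $0$ under $\hat\Theta$
\State Set $\nu_s=\norm{z_s}+\norm{x_t}$ for $t\le s<t+k$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Reducing a time-varying system to a small regression:}
Let $0<\eps\le1$. An \emph{$(N,D,\eps)$-certificate} for $\cC$ consists of subspaces $V_1,\dots,V_p\subseteq\R^N$, of total dimension at most $D$, with the following property. For all $\Theta,\Theta'\in\cC$ and every window of $N$ consecutive times, each entry in column $j$ of $\Theta-\Theta'$ is within distance $2M\eps$ of $V_j$. The subspaces are used only in the analysis.

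\begin{theorem}[Stabilization from a certificate]\label{thm:cert}
Let $\cC$ be $(M,L,k)$-regular and put $\Lambda=2L(2M)^k$. Suppose that $k$ divides $N$ and that $\cC$ has an $(N,D,\eps)$-certificate with
\begin{equation}\label{eq:cond}
43\,p\,\Lambda^3N\,\eps^{1-kD/N}\le1 .
\end{equation}
Then Algorithm~\ref{alg} stabilizes $\cC$ with gain $\Gamma=5(2\Lambda)^{2N/k}/\eps$.
\end{theorem}

\begin{proof}
Note that \eqref{eq:cond} forces $kD<N$. Let $W=\sup_s\norm{w_s}$ and $H=(2\Lambda)^{N/k}$. Fix an epoch starting at $\tau$, and put $X_i=\norm{x_{\tau+ik}}$.

During block $i$, the quantity $\norm{x_s}+LX_i+W$ dominates $\norm{z_s}$. It starts at no more than $2L(X_i+W)$ and grows by a factor of at most $2M$ per step. Hence
\begin{equation}\label{eq:crude}
\norm{z_s}\le\Lambda(X_i+W)\ \text{ in block }i,\qquad X_{i+1}+W\le2\Lambda(X_i+W).
\end{equation}
We claim that
\begin{equation}\label{eq:epoch}
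\norm{x_{\tau+N}}\le2^{-N}\norm{x_\tau}+2HW/\eps .
\end{equation}
If $X_i\le W/\eps$ for some $i<N/k$, this follows from \eqref{eq:crude}. So assume that $X_i>W/\eps$ for all $i<N/k$. For $s$ in block $i$ we then have $\norm{w_s}\le\eps\nu_s$ and $0<\nu_s\le3\Lambda X_i$.

\emph{The potential.} Let the columns of $U_j$ be an orthonormal basis of $V_j$, and let $U_j(s)$ be the row corresponding to time $s$ of the epoch. Its norm is at most one. Define
\[
v_s=z_s/\nu_s,\qquad f_s=\big(v_{s,j}U_j(s)\big)_{j\le p},\qquad G_s=\eps^2I+\sum_{r=\tau}^{s-1}f_rf_r^\top,\qquad g_s=(1+f_s^\top G_s^{-1}f_s)^{1/2},
\]
where $f_s$ is read as one column vector. We have $\norm{f_s}\le1$ and $g_s^2=\det G_{s+1}/\det G_s$. Therefore
\begin{equation}\label{eq:pot}
\prod_{s=\tau}^{\tau+N-1}g_s\le(1+N/\eps^2)^{D/2}\le(2N)^{D/2}\eps^{-D}.
\end{equation}

\emph{One block.} Let block $i$ start at time $t$ and use the model $\hat\Theta$. Let $\Delta=\Theta-\hat\Theta$, where $\Theta$ is the true system, and let $h_i\ge1$ be the product of the $g_s$ over the block. Project each entry of $\Delta$, restricted to the whole epoch, onto its subspace $V_j$. Collect the coefficients in a matrix $C$ with $d$ rows. With $S=2Mp\sqrt N$, the bound $\norm{\Delta_s}\le2M$ and the certificate give
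\begin{equation}\label{eq:approx}
\norm C_F\le S,\qquad \sum_{s=\tau}^{\tau+N-1}\norm{\Delta_sv_s-Cf_s}^2\le S^2\eps^2 .
\end{equation}
Put
\[
Q_s^2=\operatorname{tr}(CG_sC^\top)=\eps^2\norm C_F^2+\sum_{r=\tau}^{s-1}\norm{Cf_r}^2 .
\]
The normalized residual at time $r$ is $\Delta_rv_r+w_r/\nu_r$ for $\hat\Theta$, and $w_r/\nu_r$ for $\Theta$. Since $\hat\Theta$ is a minimizer,
\[
\Big(\sum_{r=\tau}^{t-1}\norm{\Delta_rv_r}^2\Big)^{1/2}\le2\eps\sqrt N\le S\eps .
\]
With \eqref{eq:approx}, this gives $Q_t\le3S\eps$. By Cauchy--Schwarz, $\norm{Cf_s}^2\le(g_s^2-1)Q_s^2$, so $Q_{s+1}\le g_sQ_s$. Thus $\norm{Cf_s}\le Q_{s+1}\le3S\eps h_i$ throughout the block.

Now $x_{s+1}=\hat\Theta_sz_s+\hat w_s$, where $\hat w_s=\Delta_sz_s+w_s$ satisfies
\[
\norm{\hat w_s}\le\nu_s(3S\eps h_i+S\eps+\eps)\le15\Lambda S\eps h_iX_i .
\]
The inputs would bring the state to zero if $\hat w$ vanished. Since $kM^{k-1}\le\Lambda$, we obtain $X_{i+1}\le15\Lambda^2S\eps h_iX_i$.

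\emph{The whole epoch.} Multiply over the blocks, and use \eqref{eq:pot}, $kD<N$, \eqref{eq:cond} and $2^kM\le\Lambda$:
\[
\frac{X_{N/k}}{X_0}\le(15\Lambda^2S\eps)^{N/k}(2N)^{D/2}\eps^{-D}\le\big(43\,pM\Lambda^2N\eps^{1-kD/N}\big)^{N/k}\le2^{-N}.
\]
This proves \eqref{eq:epoch}. Iterating gives $\norm{x_\tau}\le2^{-\tau}\norm{x_0}+4HW/\eps$ at the start of each epoch. Within the epoch, \eqref{eq:crude} gives $\norm{z_t}\le H(\norm{x_\tau}+W)$. As $H\ge2^N$, inequality \eqref{eq:gain} holds with $\Gamma=5H^2/\eps$.
\end{proof}

The next lemma supplies the certificate. It is proved in Appendix~\ref{app:fourier}.

\begin{lemma}[Compression of bandlimited sequences]\label{lem:dim}
For every band $\Omega$ and $\gamma>0$ there are $\kappa>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is a subspace $V\subseteq\R^N$ of dimension at most $(|\Omega|+\gamma)N$ such that $(a_0,\dots,a_{N-1})$ is within distance $e^{-\kappa N}$ of $V$ whenever $\sup|a_t|\le1$ and $a$ has spectrum in $\Omega$.
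\end{lemma}

\begin{corollary}[Controllable systems]\label{cor:band}
Let $\cC$ be $(M,L,k)$-regular, with bands satisfying $k\beta<1$. For some $N=O(\log(2ML))$, Algorithm~\ref{alg} stabilizes $\cC$ with gain $\exp(O(\log^2(2ML)))$. The implied constants depend only on $k$, $p$ and the bands.
\end{corollary}

\begin{proof}
Choose $\gamma>0$ with $k(\beta+p\gamma)<1$. Lemma~\ref{lem:dim} gives an $(N,(\beta+p\gamma)N,e^{-\kappa N})$-certificate for all large $N$. Then $\eps^{1-kD/N}$ decays exponentially in $N$, so \eqref{eq:cond} holds for a multiple $N$ of $k$ with $N=O(\log\Lambda)$. Theorem~\ref{thm:cert} gives $\log\Gamma=O(N\log\Lambda)$.
\end{proof}

Small out-of-band variation is tolerated. If the true system is $\Theta_t+E_t$ with $\Theta\in\cC$ and $\norm{E_t}\le1/(2\Gamma)$, count $E_tz_t$ as part of the disturbance. Applying \eqref{eq:gain} on finite horizons gives $\sup_t\norm{z_t}\le2\Gamma(\norm{x_0}+\sup_s\norm{w_s})$. Prior knowledge can be removed by a standard switching argument.

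\begin{corollary}[Unknown bands]\label{cor:blind}
Fix $d$ and $p$. A single controller keeps $z_t$ bounded, under every bounded disturbance, for every system that is $(M,L,k)$-regular for some $M,L,k$ and whose columns have spectra in some bands with $k\beta<1$.
\end{corollary}

\begin{proof}
We may enlarge $M$ and $L$ to integers, and the bands to bands with rational endpoints, while keeping $k\beta<1$. So countably many translation-invariant classes cover all these systems. List their controllers so that each appears infinitely often. In stage $i$, starting at time $t_i$, run the $i$-th controller until $\norm{x_t}>i(\norm{x_{t_i}}+1)$. By \eqref{eq:gain}, a stage with a correct class and large enough $i$ never ends. Hence there is a last stage. The state is bounded in that stage, and so are the inputs.
\end{proof}

We turn to impossibility. The next lemma is also proved in Appendix~\ref{app:fourier}.

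\begin{lemma}[Bandlimited interpolation]\label{lem:interp}
Suppose that every coset $\xi+q^{-1}\Z$ in $\T$ contains at least $m$ interior points of the band $\Omega$. Let $S\subseteq\Z$ be the union of $m$ consecutive residue classes modulo $q$. Then there are real sequences $\psi_s$, $s\in S$, with spectrum in $\Omega$, such that $\psi_s(t)=\delta_{st}$ for $t\in S$ and $\sup_t\sum_s|\psi_s(t)|<\infty$.
\end{lemma}

\begin{theorem}[No stabilization above the threshold]\label{thm:lower}
Suppose that $\beta=\sum_{j\le d}|\Omega_j|>1$. There is $c>0$, depending only on $d$ and the bands, such that the following holds. For all $M,W>0$ there are a random system in $\cF_M$ and a random disturbance with $\norm{w_t}\le W$ under which every causal Borel controller, randomized or not, and every $x_0$ give
\[
\liminf_{t\to\infty}\norm{x_t}^{1/t}\ge cM\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
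Conditioning on its random seed, we may assume that the controller is deterministic. After rescaling $x$, $u$ and $w$, we may take the $w_t$ independent and uniform on $[-\frac12,\frac12]^d$.

\emph{The random system.} If $\Omega_j$ consists of $J_j$ arcs, each coset of $q^{-1}\Z$ contains at least $q|\Omega_j|-J_j$ of its interior points. Since $\beta>1$, for large $q$ there are integers $m_j\ge0$ with sum $q$ such that Lemma~\ref{lem:interp} applies to each pair $(\Omega_j,m_j)$. Split the residues modulo $q$ into consecutive runs of lengths $m_1,\dots,m_d$. For $0\le r<q$, let $j_r(s)$ be the index of the run containing $s+r$. The lemma gives sequences $\psi_{r,s}$, $s\in\Z$, with spectrum in $\Omega_{j_r(s)}$, such that
\begin{equation}\label{eq:psi}
\psi_{r,s}(t)=\delta_{st}\ \text{ if }j_r(t)=j_r(s),\qquad K:=\sup_t\sum_{r,s}|\psi_{r,s}(t)|<\infty .
\end{equation}
Let the vectors $\zeta_{r,s}$ be uniform on $[-\frac12,\frac12]^d$, independent of each other and of $w$. With $\be_j$ the standard basis vectors, set
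\[
A_t=\mu\sum_{r,s}\psi_{r,s}(t)\,\zeta_{r,s}\,\be_{j_r(s)}^\top,\qquad\mu=\frac M{K\sqrt d}.
\]
This system lies in $\cF_M$, and its rows are independent.

\emph{Conditional densities.} Fix a possible trajectory $x_1,\dots,x_n$. It determines the inputs. For this fixed trajectory define
\[
P_{n,i}=\Pr_A\Big[\,|x_{t+1,i}-u_{t,i}-(A_tx_t)_i|\le\tfrac12\ \text{ for }0\le t<n\Big].
\]
Given $A$, the density of the closed-loop trajectory is the product over $i$ of the indicators of these events. By independence of the rows, its unconditional density is $\prod_iP_{n,i}$. The factor $P_{n,i}$ depends on $x_n$ only through $x_{n,i}$, and its integral in that variable is $P_{n-1,i}$. So, given the earlier states, the coordinates of $x_n$ are independent, with densities $\pi_{n,i}=P_{n,i}/P_{n-1,i}$.

For a fixed trajectory, the law of $((A_tx_t)_i)_{t<n}$ is a limit of linear images of uniform measures on cubes, so it is log-concave \cite{prekopa}. The number $P_{n,i}$ is the mass that this law gives to a unit cube, and it is therefore a log-concave function of the center of the cube. In particular $\pi_{n,i}$ is log-concave. Define its \emph{width} $\sigma_{n,i}=1/\sup\pi_{n,i}$, a positive function of the earlier states.

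Fix $r$ and put
\[
F_{r,n}=\det\big[\psi_{r,s}(t)\,x_{t,j_r(s)}\big]_{t,s=1}^n .
\]
Still for a fixed trajectory, $P_{n+1,i}$ is a value of the density of the vector $((A_tx_t+w_t)_i)_{t=0}^n$. The variables $w_{0,i},\zeta_{r,1,i},\dots,\zeta_{r,n,i}$ contribute an independent summand to this vector. That summand is the image of a uniform point of a unit cube under a matrix with determinant $\pm\mu^nF_{r,n}$. Adding an independent vector does not increase the essential supremum of a density, and an almost-everywhere bound on a log-concave density holds everywhere. Hence
\begin{equation}\label{eq:dens}
\prod_{t=1}^{n+1}\pi_{t,i}(x_{t,i})=P_{n+1,i}\le\frac1{\mu^n|F_{r,n}|}.
\end{equation}

\emph{Elementary estimates.} Let $Y$ have a log-concave density $\pi$ with width $\sigma$ and mode $y_0$. Then
\begin{equation}\label{eq:mom}
\E\,(\sigma\pi(Y))^{-1/2}\le2,\qquad \E\,(|Y-b|/\sigma)^{-1/2}\le2\sqrt2\quad\text{for every }b\in\R .
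\end{equation}
For the first bound, integrate $\sqrt{\pi(y)\pi(y_0)}\le\pi((y+y_0)/2)$. For the second, $(Y-b)/\sigma$ has density at most one, so the expectation is at most $\int_{-1/2}^{1/2}|y|^{-1/2}dy$. Also, if positive adapted variables $Y_t$ satisfy $\E[Y_t^{-1/2}\mid\text{past}]\le3$, then Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\big[Y_1\cdots Y_n<36^{-n}\big]\le2^{-n}.
\end{equation}

\emph{The widths dominate the determinant.} Apply \eqref{eq:mom} and \eqref{eq:markov} to $Y_t=\sigma_{t,i}\pi_{t,i}(x_{t,i})$, and use \eqref{eq:dens}. Except with probability $2^{-n}$,
\begin{equation}\label{eq:one}
\prod_{t=1}^{n+1}\sigma_{t,i}\ge36^{-n-1}\mu^n|F_{r,n}| .
\end{equation}

\emph{The determinant dominates the widths.} Let $D_t$ be obtained from $F_{r,n}$ by replacing $x_{t'}$ with $\be_{j_r(t')}$ for all $t'>t$. Then $D_n=F_{r,n}$, and $D_0=\det I=1$ by \eqref{eq:psi}. Only row $t$ involves $x_t$, and it does so linearly. Consequently, if $D_{t-1}\ne0$,
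\[
D_t=D_{t-1}\,(x_{t,j_r(t)}-b_t),
\]
where $b_t$ depends only on the earlier states and on the other coordinates of $x_t$. Those coordinates are conditionally independent of $x_{t,j_r(t)}$. By induction $D_t\neq0$ almost surely, and \eqref{eq:mom} applies to $Y_t=|D_t/D_{t-1}|/\sigma_{t,j_r(t)}$. By \eqref{eq:markov}, except with probability $2^{-n}$,
\begin{equation}\label{eq:two}
|F_{r,n}|\ge36^{-n}\prod_{t=1}^n\sigma_{t,j_r(t)} .
\end{equation}

\emph{Cancellation.} By Borel--Cantelli, almost surely \eqref{eq:one} and \eqref{eq:two} hold for all $i$, all $r$ and all large $n$. Combine them. Take the geometric mean over $r$ with equal weights, and over $i$ with weights $m_i/q$. For each $t$, exactly $m_j$ values of $r$ have $j_r(t)=j$. With $\bar\sigma_t=\prod_j\sigma_{t,j}^{m_j/q}$ we therefore get
\[
\prod_{t=1}^{n+1}\bar\sigma_t\ge36^{-2n-1}\mu^n\prod_{t=1}^n\bar\sigma_t,\qquad\text{that is,}\qquad\bar\sigma_{n+1}\ge36^{-2n-1}\mu^n .
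\]
Finally, $\Pr[|x_{t,j}|\le\sigma_{t,j}/t^2]\le2/t^2$. So almost surely $\norm{x_t}\ge\bar\sigma_t/t^2$ for all large $t$. The theorem follows with $c=1/(36^2K\sqrt d)$.
\end{proof}

Let $\Gamma^*(M)$ be the infimum, over deterministic causal controllers, of the worst-case value of $\sup_t\norm{x_t}$ over systems in $\cF_M$, initial states with $\norm{x_0}\le1$, and disturbances with $\norm{w_t}\le1$.

\begin{corollary}[Main result: the bandwidth threshold]\label{cor:main}
Fix bands $\Omega_1,\dots,\Omega_d$ with total bandwidth $\beta$.
\begin{enumerate}
\item If $\beta<1$, then Algorithm~\ref{alg} stabilizes $\cF_M$ for every $M$.
\item If $0<\beta<1$, then $\log\Gamma^*(M)=\Theta(\log^2M)$ as $M\to\infty$.
\item If $\beta>1$ and $M$ is large enough, then for every causal Borel controller some system in $\cF_M$ and some bounded disturbance make the state diverge exponentially.
\end{enumerate}
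\end{corollary}

\begin{proof}
Corollary~\ref{cor:band} with $k=1$ gives the first claim and the upper bound in the second. The matching lower bound is Proposition~\ref{prop:transient} in Appendix~\ref{app:tight}. The third claim is Theorem~\ref{thm:lower} with $M>1/c$.
\end{proof}

\paragraph{Autoregressive systems:}
We finish with the scalar plant
\begin{equation}\label{eq:ar}
y_{t+1}=\sum_{i=0}^{n-1}a_i(t)\,y_{t-i}+u_t+w_t,
\end{equation}
whose state is $x_t=(y_t,\dots,y_{t-n+1})$. Call $a$ \emph{admissible} if $|a_i(t)|\le M$ and $a_i$ has spectrum in the band $\Omega_i$. Here $k=n$, so Corollary~\ref{cor:band} needs $\beta<1/n$. Probing removes the factor $n$. The following lemma is proved in Appendix~\ref{app:probe}.

\begin{lemma}[Prediction from an inexact probe]\label{lem:probe}
Let $\beta=\sum_i|\Omega_i|<1$. There are a periodic sequence $c:\Z\to[-1,1]$ and $\eta\in(0,1]$ such that for every $\eps>0$ there are $N$ and $\delta>0$ with the following property. Suppose that $\Delta_i$ has spectrum in $\Omega_i$, that $\sup_s|\Delta_i(s)|\le1$, and that
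\[
|v_s-c_s|\le\eta\quad(t-N-n<s<t),\qquad\Big|\sum_i\Delta_i(s)v_{s-i}\Big|\le\delta\quad(t-N\le s<t).
\]
Then $|\Delta_i(t)|\le\eps$ for all $i$.
\end{lemma}

\begin{theorem}[The Kailath--Bello condition suffices]\label{thm:ar}
If $\beta<1$, then for every $M\ge1$ there are a controller and constants $\Gamma<\infty$ and $\lambda<1$ such that every admissible system \eqref{eq:ar} satisfies $|y_t|+|u_t|\le\Gamma(\lambda^t\norm{x_0}+\sup_s|w_s|)$.
\end{theorem}

\begin{proof}
The controller makes the output follow the probe $c$. At first it does so by growing fast enough to dominate the unknown dynamics. It then turns growth into decay so gradually that prediction is never interrupted.

Take $c$ and $\eta$ from Lemma~\ref{lem:probe}. Put $R=4nM/\eta$ and $\eps=\eta/(4nM(4R)^n)$, take the corresponding $N$ and $\delta$, and let $T_0=N+n$ and $W=\sup_s|w_s|$. We describe one epoch, with time shifted so that it starts at $0$.

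Let $X=\norm{x_0}_\infty$, $r_0=X$ and $r_{t+1}=\rho_tr_t$. The fixed schedule $\rho_t$ equals $R$ for $t<T_0$, then decreases to $1/2$ and stays there. We make its decrements so small that, when $X>0$,
\begin{equation}\label{eq:slow}
|r_{s-i}/r_s-\rho_t^{-i}|\le\delta/4\qquad\text{for }t\ge T_0,\quad t-N\le s<t,\quad 0\le i<n .
\end{equation}
The epoch ends at a fixed time $T>T_0$, chosen so that $r_t\le X/4$ for $T-n<t\le T$. There is a constant $H$ with $X/H\le r_t\le HX$ for $0\le t\le T$. The input is
\[
u_t=r_{t+1}c_{t+1}-\sum_i\hat a_i(t)y_{t-i}.
\]
For $t<T_0$ we take $\hat a=0$. At each $t\ge T_0$ we take an admissible $\hat a$ that minimizes
\[
\max_{t-N\le s<t}\Big|y_{s+1}-u_s-\sum_i\hat a_i(s)y_{s-i}\Big| .
\]

Suppose first that $W<X\min(\delta,\eta)/(2H)$. We show by induction that $v_t=y_t/r_t$ satisfies $|v_t-c_t|\le\eta$ for $1\le t\le T$. With $\Delta=a-\hat a$,
\begin{equation}\label{eq:track}
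|v_{t+1}-c_{t+1}|\le\frac1{r_{t+1}}\sum_i|\Delta_i(t)|\,|y_{t-i}|+\frac\eta2 .
\end{equation}
For $t<T_0$ we have $|y_{t-i}|\le2r_t$, so the first term is at most $2nM/R=\eta/2$.

For $t\ge T_0$, the choice of $\hat a$ gives $|\sum_i\Delta_i(s)y_{s-i}|\le2W$ for $t-N\le s<t$. The sequences $\Delta_i'=\rho_t^{-i}\Delta_i/(2^nM)$ are bounded by one. Dividing by $r_s$ and using \eqref{eq:slow}, we find
\[
\Big|\sum_i\Delta_i'(s)v_{s-i}\Big|\le\frac{2W/r_s+nM\delta}{2^nM}\le\delta .
\]
Lemma~\ref{lem:probe} yields $|\Delta_i(t)|\le(2R)^nM\eps$. Since $|y_{t-i}|\le2^{n+1}r_{t+1}$, the first term in \eqref{eq:track} is at most $2nM(4R)^n\eps=\eta/2$. This completes the induction, and it follows that $\norm{x_T}_\infty\le X/2$.

For any $W$ we have $|y_{t+1}|\le HX+2nM\norm{x_t}_\infty+W$. So all outputs and inputs in the epoch are $O(X+W)$. If the assumption on $W$ fails, then $X=O(W)$. In both cases $\norm{x_T}_\infty\le X/2+O(W)$, and repeating the epoch proves the theorem.
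\end{proof}

The hypothesis cannot be weakened to $\beta\le1$ for any $n$. With $\Omega_0=\T$ and the other bands empty, $a_0$ is an arbitrary bounded sequence.

\section{Conclusion}

\paragraph{Summary}
For fully actuated systems with bandlimited parameters, feedback can overcome variation of every amplitude when the total bandwidth is below one. Above one, it can improve the worst-case growth rate only by a constant factor. The positive result extends to general controllable systems, with the sharp condition $k\beta<1$, and to autoregressive systems, with $\beta<1$.

\paragraph{Limitations}
We do not decide the case $\beta=1$ in general. Impossibility for \emph{every} choice of bands above the threshold is proved only for fully actuated systems. For the other two classes, sharpness is shown by examples. The least-squares step may be nonconvex for general classes, and we make no claim about running time. The constants in Theorem~\ref{thm:ar} come from compactness and are not explicit.

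\paragraph{Future Directions}
The main remaining question is whether $\beta>1$ rules out stabilization of \eqref{eq:ar} at large amplitudes for all bands. It would also be useful to find the constant in the $\log^2M$ law, and its behavior as $\beta$ approaches one.

\appendix

\section{Two tightness results}\label{app:tight}

\begin{proposition}[Unavoidable transient]\label{prop:transient}
If $\beta>0$, then $\log\Gamma^*(M)\ge c\log^2M$ for some $c>0$ and all large $M$, even without disturbances.
\end{proposition}

\begin{proof}
Some $\Omega_j$ contains $\pm[\xi_0-\delta,\xi_0+\delta]$ with $0<\delta\le1/4$. For $n\ge0$ put
\[
\phi_n(t)=\cos(2\pi\xi_0(t-n))\prod_{s=0}^{n-1}\sin\frac{2\pi\delta(t-s)}n .
\]
This sequence is bounded by one, has spectrum in $\Omega_j$, and vanishes at $0,\dots,n-1$. Moreover $\phi_n(n)\ge\prod_{l=1}^n(4\delta l/n)\ge\delta^n$.

Take $x_0=\be_j$ and $A_t=a_t\be_j\be_j^\top$, where $a=M\sum_{n\ge0}\pm2^{-n-1}\phi_n$. The state $x_t$ and the input $u_t$ depend only on the signs with $n<t$, and $a_t$ depends only on those with $n\le t$. One of the two choices of the $t$-th sign therefore gives $|x_{t+1,j}|\ge(M/2)(\delta/2)^t|x_{t,j}|$. Hence
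\[
\log|x_{T,j}|\ge T\log(M/2)-\tfrac12T^2\log(2/\delta).
\]
Now take $T=\lfloor\log(M/2)/\log(2/\delta)\rfloor$.
\end{proof}

\begin{proposition}[The factor $k$ is necessary]\label{prop:k}
For every $k\ge2$ and $\beta\in(1/k,1]$ there are $M,L$ and an $(M,L,k)$-regular class of total bandwidth $\beta$ that no deterministic causal controller stabilizes.
\end{proposition}

\begin{proof}
Let $\Omega=[-\beta/2,\beta/2]$. By Lemma~\ref{lem:interp} with $q=k$ and $m=1$, there is $M_0$ such that every assignment of values $\pm2$ to $k\Z$ extends to a sequence with spectrum in $\Omega$ that is bounded by $M_0$. Let $\chi_t$ be the indicator of $t\equiv-1\pmod k$. Consider all systems with state $x=(x',x'')\in\R^2$ and noiseless dynamics
\[
x'_{t+1}=(1-\chi_t)x'_t+a_tx''_t+\chi_{t-1}u_t,\qquad x''_{t+1}=\chi_tx'_t,
\]
where $a$ has spectrum in $\Omega$ and $|a_t|\le M_0$. Only one column is unknown. At any multiple of $k$, a single input sends the state to zero, so the class is $(M,L,k)$-regular for some $M$ and $L$.

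Start at $x_0=(0,1)$. Then $x''_t=0$ unless $k$ divides $t$, so the trajectory depends on $a$ only through its values on $k\Z$. Also $x_{nk}=(0,x''_{nk})$ and $x''_{(n+1)k}=a_{nk}x''_{nk}+u_{nk}$. Choosing the values $a_{nk}=\pm2$ one after another, we can at least double $|x''_{nk}|$ in every period.
\end{proof}

\section{Proofs of Lemmas \ref{lem:dim} and \ref{lem:interp}}\label{app:fourier}

Write $\Omega^\alpha=\Omega+[-\alpha,\alpha]$. We need a window that is both bandlimited and concentrated. For $0<\alpha\le1/4$ and an integer $m\ge1/\alpha$, put $r=\lfloor\alpha m\rfloor$ and
\[
\varphi_t=\frac1Z\Big(\frac{\sin(\pi\alpha t/r)}{\pi\alpha t/r}\Big)^{2r},
\]
where $Z\ge1$ makes $\sum_t\varphi_t=1$. The spectrum of $\varphi$ lies in $[-\alpha,\alpha]$. For $|t|\ge m$ we have $\varphi_t\le\pi^{-2r}(m/t)^2$, so
\begin{equation}\label{eq:tail}
\tau_m:=\sum_{|t|\ge m}\varphi_t\le4m\,\pi^{-2\lfloor\alpha m\rfloor}.
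\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
Let $m=\lceil\alpha N\rceil$, $P=N+4m$ and $g=\mathbf 1_{[-m,N+m)}*\varphi$. Then $1-\tau_m\le g_t\le1$ on $[0,N)$, and the mass of $g$ outside $[-2m,N+2m)$ is at most $(N+2m)\tau_m$. The product $ag$ is summable, and its Fourier transform vanishes off $\Omega^\alpha$.

The periodization $b_t=\sum_{l\in\Z}(ag)_{t+lP}$ is therefore a real linear combination of the sequences $\ee(lt/P)$ with $l/P\in\Omega^\alpha$. It satisfies $|b_t-a_t|\le P\tau_m$ on $[0,N)$. Let $V$ consist of the restrictions to $[0,N)$ of all real-valued combinations of these sequences. If $\Omega$ has $J$ arcs, then
\[
\dim V\le P(|\Omega|+2J\alpha)+J .
\]
For small fixed $\alpha$ and large $N$, this is at most $(|\Omega|+\gamma)N$. The distance to $V$ is at most $\sqrt NP\tau_m$, which is exponentially small in $N$ by \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
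By translation, assume that $S=\{0,\dots,m-1\}+q\Z$. Fix $0\le s<m$. We construct a smooth function $\Psi$ supported in $\Omega$ such that
\[
\sum_{l=0}^{q-1}\Psi(\xi+l/q)\,\ee\big(t(\xi+l/q)\big)=q\,\delta_{st}\qquad\text{for all }\xi\text{ and }0\le t<m .
\]
Near any $\xi_0$, select $m$ values of $l$ for which $\xi_0+l/q$ is interior to $\Omega$, and set the remaining unknowns to zero. What is left is an invertible Vandermonde system, whose solution is smooth in $\xi$. The equations are linear and depend only on $\xi$ modulo $1/q$. So a smooth $1/q$-periodic partition of unity glues these local solutions together.

The sequence $\psi(t)=\int_\T\Psi(\xi)\ee(t\xi)\,d\xi$ is summable. For $0\le t<m$ and $n\in\Z$,
\[
\psi(t+qn)=\int_0^{1/q}q\,\delta_{st}\,\ee(qn\xi)\,d\xi=\delta_{st}\delta_{n0}.
\]
Since $\Omega$ is symmetric, $\operatorname{Re}\psi$ also has spectrum in $\Omega$. Set $\psi_{s+qn}(t)=\operatorname{Re}\psi(t-qn)$. Summability gives the uniform bound.
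\end{proof}

\section{Proof of Lemma \ref{lem:probe}}\label{app:probe}

We use a theorem of Lawrence, Pfander and Walnut \cite{lpw}, restated as Theorem 2.4 in \cite{pw15}. For prime $q$ there is $c\in\mathbb C^q$ such that any $q$ of the $q^2$ vectors $(c_{r-i}\,\ee(lr/q))_{r\in\Z/q\Z}$, indexed by $i,l\in\Z/q\Z$, are linearly independent. This condition says that finitely many polynomials in $c$ do not vanish. So $c$ can be taken real, with entries in $[-1,1]$.

\paragraph{Part I: Two-sided identification.}
This step adapts the argument of \cite{pw06}. Choose $\alpha\in(0,1/4]$ with $\sum_i|\Omega_i^\alpha|<1$. For a large prime $q\ge n$, the set
\[
\mathcal I=\{(i,l):\ 0\le l<q,\ [l/q,(l+1)/q)\text{ meets }\Omega_i^\alpha\}
\]
has at most $q$ elements. Take $c$ as above and extend it periodically. Let $b_i\in\ell^2(\Z)$ have Fourier transform $\hat b_i$ supported in $\Omega_i^\alpha$. For $s\equiv r\pmod q$,
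\[
\sum_ib_i(s)c_{s-i}=\int_0^{1/q}\ee(s\xi)\sum_{(i,l)\in\mathcal I}c_{r-i}\,\ee(lr/q)\,\hat b_i(\xi+l/q)\,d\xi .
\]
Apply Parseval's identity on each residue class, sum over $r$, and use the independence of the vectors indexed by $\mathcal I$. This shows that the left side has $\ell^2$ norm at least $2\eta\sqrt n\,\norm b_2$, for some $\eta\in(0,1]$ independent of $b$. Replacing $c$ by a sequence $v$ with $\sup_s|v_s-c_s|\le\eta$ changes that norm by at most $\eta\sqrt n\,\norm b_2$. For every such $v$, therefore,
\begin{equation}\label{eq:frame}
\Big(\sum_s\Big|\sum_ib_i(s)v_{s-i}\Big|^2\Big)^{1/2}\ge\eta\norm b_2 .
\end{equation}

\paragraph{Part II: One-sided uniqueness.}
Suppose that $\sup_s|v_s-c_s|\le\eta$, that the $\Delta_i$ are bounded by one with spectra in $\Omega_i$, and that $\sum_i\Delta_i(s)v_{s-i}=0$ for all $s<t_0$. We show that $\Delta=0$.

For $t$ far below $t_0$, let $m=\lfloor(t_0-t)/2\rfloor$ and $g=\mathbf 1_{[t-m,t+m)}*\varphi$, with $\varphi$ from Appendix~\ref{app:fourier}. Then $g_t\ge1-\tau_m\ge1/2$ and $\sum_{s\ge t_0}g_s\le2m\tau_m$. Apply \eqref{eq:frame} to $b_i=g\Delta_i$. Since $|\sum_i\Delta_i(s)v_{s-i}|\le2n$, we get $\eta|\Delta_i(t)|/2\le4nm\tau_m$. By \eqref{eq:tail}, $\Delta_i(t)$ decays exponentially as $t\to-\infty$.

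It follows that $F(z)=\sum_t\Delta_i(t)z^t$ is holomorphic on an annulus $\rho_0<|z|<1$. It also follows that, as $\rho\uparrow1$, the difference between $F(\rho\,\ee(-\xi))$ and the Abel mean $\sum_t\Delta_i(t)\rho^{|t|}\ee(-t\xi)$ tends to zero uniformly. The Abel means of a distribution tend to zero uniformly on closed arcs that are disjoint from its support. Such an arc exists because $|\Omega_i|<1$. So $F$ extends continuously by zero to an arc of the unit circle. By Schwarz reflection $F\equiv0$, and hence $\Delta_i=0$.

\paragraph{Part III: Compactness.}
Suppose that the lemma fails for some $\eps>0$. Take counterexamples with $N\to\infty$ and $\delta\to0$, and set $v_s=c_s$ outside the range where $v$ is constrained. After translating by multiples of $q$ and passing to a subsequence, they all have the same $t=t_0$, and both $v$ and $\Delta$ converge pointwise. The limit satisfies the hypotheses of Part II, yet $\max_i|\Delta_i(t_0)|\ge\eps$. This is a contradiction. \qed

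\end{document}
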